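# Estimating the Calibration Error of Arbitrary Learners from Their Training Labels and Fresh Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration is normally measured on labels that the model has not seen. In positive-unlabeled (PU) learning such labels are scarce, and existing guarantees for reusing training labels require small capacity, stability, or small conditional mutual information. We show that no such condition on the learner is needed. Using fresh unlabeled data and retraining, we estimate the test error of the model that an arbitrary learner fits to all the labels. If its calibration curve is Lipschitz, we also estimate that curve and the true calibration error (TCE).

The estimators are consistent in three settings: the sample size is uniformly random over a growing range; the class-posterior probability is bounded away from zero; or the data are one-sample PU data with a known label frequency in $(0,1)$. For case-control PU data with a known class prior and a number of positives uniform on $\{1,\dots,n\}$, the error is $\mathcal O(n^{-1/4})$ for the test error and $\mathcal O(n^{-1/5})$ for the curve and the TCE. The rates for the test error and the curve are minimax optimal up to logarithmic factors. For finite models with a known input distribution, we characterize when the TCE of every learner with a Lipschitz curve can be estimated. This is possible exactly when one more labeled example never reduces the Bayes risk by a non-vanishing amount.

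## 1 Introduction

A probabilistic classifier is calibrated if its scores agree with the frequencies of the positive label. The discrepancy is summarized by the true calibration error (TCE), whose usual estimate is the binned expected calibration error (ECE). Anonymous (n.d.) introduced PU-ECE, a version that needs only positive and unlabeled data. On independent evaluation data of size $n$, it attains the $\mathcal O(n^{-1/3})$ rate of the supervised ECE (Futami & Fujisawa, 2024).

Independent evaluation data are costly in PU learning, since every held-out positive is lost to training. Both papers therefore ask whether the training data can be reused. Their bounds contain the functional conditional mutual information (fCMI) of the learner, and are vacuous when it is proportional to the sample size. The weakly supervised guarantees of Futami & Ishida (2026) likewise depend on the complexity of a function class.

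Other tools leave the same gap. Cross-validation estimates the error of the fitted model under stability or capacity conditions (Kearns & Ron, 1999), and may otherwise track only an average over training sets (Bates et al., 2024). Progressive validation evaluates a mixture of earlier models (Blum et al., 1999). Unlabeled data have been used to obtain one-sided error bounds (Kääriäinen, 2005; Garg et al., 2021). Gastpar et al. (2024a) exhibited learners whose test error cannot be estimated from the training sample by any method. These results suggest that an unrestricted learner can be evaluated only on held-out labels.

In this paper, we show that held-out *unlabeled* data are often enough. The learner may memorize its data and may change its output completely when one example changes. We nevertheless estimate the test error of the particular model that it returns and, under a Lipschitz condition on that model, its calibration curve and TCE. What we require is a property of the data: after one labeled example is removed, the sample can be made to look almost untouched. This holds when the sample size is random over a wide range, when the class-posterior probability is bounded away from zero, and for every distribution in the one-sample PU model. We complement the upper bounds with a characterization of estimability, nearly matching lower bounds for random sample sizes, and two impossibility results.

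The estimator combines known ingredients. Its update is online least squares (Cesa-Bianchi et al., 1996), analyzed with the potential used in multicalibration boosting (Hébert-Johnson et al., 2018; Futami & Ishida, 2026). Hiding a dummy point in a sample is the shuffling device of sample amplification (Axelrod et al., 2020; 2024). Averaging over sample sizes is related to the pinning lemma (Montanari, 2008). To our knowledge, the resulting guarantee for arbitrary learners, the characterization, and the minimax rates are new.

Section 2 sets up the problem. Section 3 gives the estimator and its error bounds, Section 4 gives the information-theoretic limits, and Section 5 concludes. The work is theoretical and contains no experiments.

## 2 Problem Formulation

Let $Y\in\{0,1\}$ be the label of an input $X\in\mathcal X$. We write $Q$ for the distribution of $X$, $\eta(x)=P(Y=1\mid X=x)$, and $\pi_{\mathrm P}=P(Y=1)$. The norm of $L_2(Q)$ is $\|\cdot\|$, the Euclidean norm is $|\cdot|$, and $[n]=\{1,\dots,n\}$. All maps are assumed measurable.

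### 2.1 Supervised and Positive-Unlabeled Data

A *labeled example* is a pair $Z=(X,W)$ from one of three models.

- **Supervised.** $X\sim Q$ and $W=Y$. Set $\nu=1$.
- **Case-control PU** (du Plessis et al., 2014). $X\sim P(X\mid Y=1)$ and $W=\pi_{\mathrm P}$, which is known. Set $\nu=1$.
- **One-sample PU** (Elkan & Noto, 2008). $X\sim Q$, and each positive is marked with a known probability $c\in(0,1)$, independently of $X$. Then $W=1/c$ for marked inputs and $W=0$ otherwise. Set $\nu=1/c$.

In each model, every bounded $g$ satisfies

$$\mathbb E[Wg(X)]=\mathbb E_Q[\eta g],\qquad \mathbb E[W^2g(X)^2]\le \nu\,\mathbb E_Q[g^2].\tag{1}$$

The training sample $S$ is a sequence of i.i.d. labeled examples. Its length is fixed, or is random and independent of the examples.

### 2.2 Learners and Evaluators

A *learner* is any map $\mathcal A$ that returns a model $f=\mathcal A(S,R):\mathcal X\to[0,1]$. The variable $R$ is independent of $S$. It contains the random seed and, in the case-control model, the unlabeled training data.

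An *evaluator* receives $S$ and may run $\mathcal A(\cdot,R)$ on other samples. It may also draw *fresh* unlabeled points from $Q$, independently of $(S,R)$. It receives no further labels.

### 2.3 Calibration Error Estimation

For the realized model $f$, define the calibration curve $\gamma_f(v)=\mathbb E[Y\mid f(X)=v]$ and

$$\mathrm{TCE}(f)=\mathbb E_Q\big|\gamma_f(f(X))-f(X)\big|,\qquad \mathrm{Err}_\ell(f)=\mathbb E[\ell(f(X),Y)],$$

where $\ell$ is a loss with values in $[0,1]$. These expectations are over a new test point, so all three targets are random through $(S,R)$. The error of an estimated curve is

$$d_f(\hat\gamma)=\mathbb E_Q\big|\hat\gamma(f(X))-\gamma_f(f(X))\big|.$$

We keep the smoothness condition of the PU-ECE analysis.

**Assumption 1.** *Almost surely, the curve $\gamma_f$ of $f=\mathcal A(S,R)$ has an $L$-Lipschitz version on $[0,1]$.*

The assumption concerns only the final model. Nothing is required of the models obtained by retraining.

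## 3 Evaluation Without Held-Out Labels

The evaluator builds a surrogate $h:\mathcal X\to[0,1]$ for $\eta$ and uses it to label fresh points. In general $h$ cannot converge to $\eta$. It only has to agree with $\eta$ on the few averages that determine the performance of $f$.

### 3.1 Proposed Estimator

**Definition 1.** A *$\tau$-refill* is a randomized map $S\mapsto(S',Z^\circ)$ that uses at most one fresh unlabeled point and has two properties when $S$ is the training sample:

1. $Z^\circ$ is distributed as a labeled example and is independent of $S'$.
2. The laws of $S'$ and $S$ are within total variation distance $\tau$.

**Lemma 1.** *A $\tau$-refill exists in each of the following cases.*

*(a) The sample size is uniform on $w$ consecutive positive integers, with $\tau=1/w$.*

*(b) The data are supervised or case-control, the size is $n$, and $\eta\ge\zeta$ for a known $\zeta>0$, with $\tau=\frac12(\zeta n)^{-1/2}$.*

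*(c) The data are one-sample PU and the size is $n$, with $\tau=\frac12\sqrt{c/((1-c)n)}$.*

The proof is in Appendix A.1. In (a) we remove the last example. In (b) and (c) we also insert a fresh point, with a dummy label, at a random position.

Suppose that each sample $s$ determines a feature map $\varphi_s:\mathcal X\to\mathbb R^B$ with $|\varphi_s(x)|\le1$. The map may depend on $R$, and will be computed from the model $\mathcal A(s,R)$. Define

$$\Delta(h,\varphi)=\mathbb E_Q[(\eta-h)\varphi],\qquad \kappa(\varphi)=\mathbb E_{X,X'\sim Q}\langle\varphi(X),\varphi(X')\rangle^2,$$

where $X$ and $X'$ are independent. Let $\kappa$ be a known number with $\mathbb E_R\,\kappa(\varphi_s)\le\kappa$ for all $s$.

Given a labeled example $(X^\circ,W^\circ)$ and a fresh point $X^{\mathrm U}$, the *update of $h$ along $\varphi$* is

$$h^+(x)=\mathrm{clip}_{[0,1]}\big(h(x)+\lambda\langle\xi,\varphi(x)\rangle\big),\qquad \xi=W^\circ\varphi(X^\circ)-h(X^{\mathrm U})\varphi(X^{\mathrm U}).\tag{2}$$

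We define random functions $H_j(s)$ recursively. Set $H_j(s)=0$ if $j=0$ or $s$ is empty. Otherwise, $H_{j+1}(s)$ is computed in three steps.

1. Apply the refill to $s$ and obtain $(s',Z^\circ)$.
2. Compute $H_j(s')$, and retrain on $s'$ to obtain $\varphi_{s'}$.
3. Return the update of $H_j(s')$ along $\varphi_{s'}$, using $Z^\circ$.

Every step uses new fresh points. Take $J=\lceil1/\tau\rceil$ and $\lambda=\sqrt{\tau/(2\nu\kappa)}$. The surrogate is $h=H_j(S)$, where $j$ is drawn uniformly from $\{0,\dots,J-1\}$.

### 3.2 Error Analysis

Throughout, let $\theta=\nu\tau$.

**Theorem 1.** *Suppose that a $\tau$-refill is available and $\tau\le\nu\kappa$. For every choice of the maps $\varphi_s$,*

$$\mathbb E\,|\Delta(h,\varphi_S)|^2\le4\sqrt{\kappa\theta}.$$

The proof is in Appendix A.2. Whenever the surrogate misjudges a retrained model, the removed example moves it closer to $\eta$. The squared distance starts below one, so only a few rounds can be of this kind. A refilled sample looks like the true sample, so the true model behaves like the model of a typical round.

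Theorem 1 gives three estimators. Let $m=\lceil1/\theta\rceil$.

**Test error.** Use the scalar feature $\ell(f(x),1)-\ell(f(x),0)$, computed from the model at hand, with $\kappa=1$. Let $\widehat{\mathrm{Err}}$ be the average of $h\,\ell(f,1)+(1-h)\,\ell(f,0)$ over $m$ fresh points.

**Calibration curve.** Let $B=\lceil\theta^{-1/5}\rceil$. Draw $B-1$ fresh *anchor* points once. For any model, their scores cut the score range into $B$ bins, with ties broken at random. Use the vector of bin indicators as the feature, with $\kappa=2/B$. On each bin of the final model, let $\hat\gamma$ be the average of $h$ over those of $m$ fresh points that fall in the bin.

**TCE.** Let $\widehat{\mathrm{TCE}}$ be the average of $|\hat\gamma(f(X))-f(X)|$ over $m$ further fresh points.

**Theorem 2 (Evaluation of every learner).** *Suppose that a $\tau$-refill is available and $\theta\le1$. For every learner and every loss with values in $[0,1]$,*

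$$\mathbb E\big(\widehat{\mathrm{Err}}-\mathrm{Err}_\ell(f)\big)^2\le5\,\theta^{1/2}.$$

*If Assumption 1 also holds, then*

$$\mathbb E\,d_f(\hat\gamma)\le(2L+5)\,\theta^{1/5},\qquad \mathbb E\big|\widehat{\mathrm{TCE}}-\mathrm{TCE}(f)\big|\le(2L+6)\,\theta^{1/5}.$$

*Each estimator uses at most $1/\tau$ retrainings and $\mathcal O(1/\tau)$ fresh unlabeled points.*

The proof is in Appendix A.3. The error criterion for the TCE is the one in Theorem 3 of Anonymous (n.d.), but no fCMI term appears. Lemma 1 now gives explicit rates.

**Corollary 1.** *For every learner, the expected absolute errors have at most the following orders. The last column requires Assumption 1.*

| Setting | Test error | Curve and TCE |
|---|---|---|
| Supervised or case-control; size uniform on $w$ consecutive values | $w^{-1/4}$ | $w^{-1/5}$ |
| Supervised or case-control; size $n$; $\eta\ge\zeta$ | $(\zeta n)^{-1/8}$ | $(\zeta n)^{-1/10}$ |
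| One-sample PU; size $n$; any distribution | $(c(1-c)n)^{-1/8}$ | $(c(1-c)n)^{-1/10}$ |

The first row is an average over sample sizes. It says that, for each distribution, the estimate is accurate at most sizes in the range. The other rows hold at every size.

The same labels can also be used to recalibrate the model.

**Corollary 2.** *Under the conditions of Theorem 2, including Assumption 1, the model $\hat\gamma\circ f$ has expected TCE at most $(2L+5)\theta^{1/5}$. Its expected Brier score exceeds that of $f$ by at most the same amount.*

Indeed, conditional Jensen's inequality gives $\mathrm{TCE}(\hat\gamma\circ f)\le d_f(\hat\gamma)$. Also, the Brier score of $\hat\gamma\circ f$ exceeds that of the best post-processing $\gamma_f\circ f$ by $\mathbb E_Q(\hat\gamma\circ f-\gamma_f\circ f)^2\le d_f(\hat\gamma)$.

## 4 Information-Theoretic Limits of Label Reuse

The lower bounds below allow the evaluator unlimited computation and full knowledge of the learner. Except in Theorem 5(b), it also knows $Q$, so unlabeled data cannot help it further.

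### 4.1 When Can Every Learner Be Evaluated?

Fix a finite set $\mathcal X$, a distribution $Q$, a sample size $n$, and a finite family $\mathcal E$ of class-posterior functions. In the case-control model, all members of $\mathcal E$ have mean $\pi_{\mathrm P}$. For a prior $\mu$ on $\mathcal E$ and a sample $S_n$ of size $n$, define

$$\Phi_n(\mu)=\mathbb E\big\|\eta-\mathbb E[\eta\mid S_n]\big\|^2,\qquad D=\sup_\mu\big(\Phi_n(\mu)-\Phi_{n+1}(\mu)\big).$$

Thus $D$ is the largest reduction in Bayes risk that one more example can bring. Let

$$V=\sup_{\mathcal A}\ \inf_{\hat T}\ \max_{\eta\in\mathcal E}\ \mathbb E\big|\hat T(S_n)-\mathrm{TCE}(\mathcal A(S_n))\big|.$$

The supremum is over deterministic learners that satisfy Assumption 1 with $L=1$ for all $\eta\in\mathcal E$.

**Theorem 3 (Characterization).** *Let $K=1/\pi_{\mathrm P}$ in the case-control model and $K=2$ otherwise. Then*

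$$D^2/K\le V\le8(\nu D)^{1/5}.$$

The proof is in Appendix B.1. The constants do not depend on $\mathcal X$, $\mathcal E$ or $n$. Along any sequence of problems with $K$ and $\nu$ bounded, $V\to0$ if and only if $D\to0$. The only obstruction to reusing labels is therefore a jump in a Bayesian learning curve. Gastpar et al. (2024b) related the estimability of a given learner to the conditional variance of its loss, and that relation is the starting point of our lower bound.

### 4.2 Minimax Lower Bounds

**Theorem 4.** *Consider case-control data with $\pi_{\mathrm P}=1/2$ and a number of positives uniform on $[n]$. There is a universal $c_0>0$ such that the following holds for all large $n$. For each target below, there are a finite $\mathcal X$, a distribution $Q$ and a deterministic learner such that every evaluator has expected error at least*

- *$c_0(n\log n)^{-1/4}$ for the zero-one test error,*
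- *$c_0(n\log n)^{-1/4}$ for the TCE,*
- *$c_0(n\log n)^{-1/5}$ for the calibration curve,*

*under some $\eta$ for which Assumption 1 holds with $L=1$.*

The proof is in Appendix B.2. We plant many weak signals that become detectable at different sample sizes. The learner always uses a signal that is just emerging from the noise, so the training sample cannot tell whether it is real.

Together, Corollary 1 and Theorem 4 identify the minimax exponents $1/4$ for the test error and $1/5$ for the curve. They also show that the held-out rate $n^{-1/3}$ for the TCE cannot be retained for all learners.

### 4.3 Necessity of the Conditions

**Theorem 5.** *In each case below, there is a learner for which every evaluator incurs the stated expected absolute error for the TCE, under some distribution satisfying Assumption 1 with $L=1$.*

*(a) For supervised data, or case-control data with $\pi_{\mathrm P}=1/2$, of any fixed size $n$, the error is at least $1/12$. This holds even when $Q$ is known. The labels in the construction are deterministic.*

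*(b) If the evaluator does not know $Q$ and sees only the data given to the learner, the error is at least $1/24$. This holds in all three models, for every bounded nonempty sample of fixed or random size, and with $\eta\equiv1/2$.*

The proof is in Appendix B.3. Part (a) adapts the linear-function example of Gastpar et al. (2024a). It contrasts with the last row of Corollary 1: at a fixed sample size, every learner can be evaluated on one-sample PU data, but not on fully labeled data. Part (b) shows that fresh unlabeled data cannot be dispensed with.

## 5 Conclusions

Under any of the sampling conditions of Lemma 1, fresh unlabeled data allow us to evaluate an arbitrary learner on its own training labels. The guarantee covers the test error and, for Lipschitz curves, calibration. For random sample sizes, the rates for the test error and the calibration curve are optimal up to logarithmic factors.

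Two questions about rates remain open. For the scalar TCE at random sample sizes, we place the exponent only between $1/5$ and $1/4$. At fixed sample sizes, we have not shown that the exponents $1/8$ and $1/10$ are optimal. Reducing the number of retrainings would also matter in practice.

## References

Anonymous. Estimating expected calibration error for positive-unlabeled learning. Manuscript, n.d.

B. Axelrod, S. Garg, V. Sharan, and G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. *ICML*, 2020.

B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant. On the statistical complexity of sample amplification. *Annals of Statistics*, 2024.

S. Bates, T. Hastie, and R. Tibshirani. Cross-validation: What does it estimate and how well does it do it? *JASA*, 2024.

A. Blum, A. Kalai, and J. Langford. Beating the hold-out: Bounds for K-fold and progressive cross-validation. *COLT*, 1999.

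N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 1996.

M. C. du Plessis, G. Niu, and M. Sugiyama. Analysis of learning from positive and unlabeled data. *NeurIPS*, 2014.

C. Elkan and K. Noto. Learning classifiers from only positive and unlabeled data. *KDD*, 2008.

F. Futami and M. Fujisawa. Information-theoretic generalization analysis for expected calibration error. *NeurIPS*, 2024.

F. Futami and T. Ishida. Unified approach for weakly supervised multicalibration. arXiv:2605.09857, 2026.

S. Garg, S. Balakrishnan, J. Z. Kolter, and Z. C. Lipton. RATT: Leveraging unlabeled data to guarantee generalization. *ICML*, 2021.

M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger. Fantastic generalization measures are nowhere to be found. *ICLR*, 2024a.

M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger. Which algorithms have tight generalization bounds? Preprint, 2024b.

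Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

M. Kääriäinen. Generalization error bounds using unlabeled data. *COLT*, 2005.

M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 1999.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Let $\mathcal D$ be the law of a labeled example. In every case, $Z^\circ$ is the last example of $S$. It has law $\mathcal D$ conditionally on the sample size and the other examples, and $S'$ will not use it. This gives the first property of Definition 1.

**(a)** Let $S'$ consist of the other examples. The laws of $S$ and $S'$ differ only through their lengths $N$ and $N-1$, whose total variation distance is $1/w$.

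**(b), (c)** Form $S'$ by inserting a dummy example at a uniformly random position among the first $n-1$ examples. If the dummy has density $\rho$ with respect to $\mathcal D$, then $S'$ has density $n^{-1}\sum_i\rho(Z_i)$ with respect to $\mathcal D^n$. Hence the total variation distance is

$$\frac12\,\mathbb E_{\mathcal D^n}\Big|\frac1n\sum_{i=1}^n\rho(Z_i)-1\Big|\le\frac12\sqrt{\frac{\mathbb E_{\mathcal D}\rho^2-1}{n}}.$$

With a fresh point $X^{\mathrm U}$, choose the dummy as follows.

| Model | Dummy | $\rho(x,w)$ | $\mathbb E_{\mathcal D}\rho^2$ |
|---|---|---|---|
| Supervised | $(X^{\mathrm U},1)$ | $w/\eta(x)$ | $\mathbb E_Q[1/\eta]\le1/\zeta$ |
| Case-control | $(X^{\mathrm U},\pi_{\mathrm P})$ | $\pi_{\mathrm P}/\eta(x)$ | $\mathbb E_Q[\pi_{\mathrm P}/\eta]\le1/\zeta$ |
| One-sample | $(X^{\mathrm U},0)$ | $\mathbb 1_{w=0}/(1-c\eta(x))$ | $\mathbb E_Q[1/(1-c\eta)]\le1/(1-c)$ |

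Substitution gives the stated values of $\tau$. ∎

### A.2 Proof of Theorem 1

**Lemma 2.** *For fixed $h$ and $\varphi$ and any $\lambda>0$, the update (2) with independent $Z^\circ\sim\mathcal D$ and $X^{\mathrm U}\sim Q$ satisfies*

$$\mathbb E\|\eta-h^+\|^2\le\|\eta-h\|^2-2\lambda|\Delta(h,\varphi)|^2+4\nu\lambda^2\kappa(\varphi).$$

*Proof.* Clipping does not increase the distance to $\eta$, so

$$\|\eta-h^+\|^2\le\|\eta-h\|^2-2\lambda\langle\xi,\Delta(h,\varphi)\rangle+\lambda^2\,\mathbb E_{X\sim Q}\langle\xi,\varphi(X)\rangle^2.$$

By (1), $\mathbb E\xi=\Delta(h,\varphi)$. By (1) and $0\le h\le1$,

$$\mathbb E\langle\xi,\varphi(X)\rangle^2\le2\,\mathbb E\big[(W^\circ)^2\langle\varphi(X^\circ),\varphi(X)\rangle^2\big]+2\,\mathbb E\langle\varphi(X^{\mathrm U}),\varphi(X)\rangle^2\le2(\nu+1)\kappa(\varphi).$$

The claim follows because $\nu\ge1$. ∎

For a fixed sample $s$, define

$$G_j(s)=\mathbb E\Big[\|\eta-H_j(s)\|^2-2\lambda|\Delta(H_j(s),\varphi_s)|^2\Big].$$

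The expectation is over $R$, the fresh points, and the evaluator's randomness. Since $|\Delta|\le1$, we have $G_j(s)\in[-2\lambda,1]$.

Put $\Psi_j=\mathbb E\|\eta-H_j(S)\|^2$ and $e_j=\mathbb E|\Delta(H_j(S),\varphi_S)|^2$. Then $\mathbb EG_j(S)=\Psi_j-2\lambda e_j$.

In the computation of $H_{j+1}(S)$, the example $Z^\circ$ is independent of $(S',R,H_j(S'))$. We apply Lemma 2 conditionally on this triple, and then use the total variation bound:

$$\begin{aligned}
\Psi_{j+1}&\le\mathbb EG_j(S')+4\nu\kappa\lambda^2\\
&\le\mathbb EG_j(S)+(1+2\lambda)\tau+4\nu\kappa\lambda^2\\
&=\Psi_j-2\lambda e_j+(1+2\lambda)\tau+4\nu\kappa\lambda^2.
\end{aligned}$$

Sum over $0\le j<J$, and use $\Psi_0\le1$, $\Psi_J\ge0$ and $1/J\le\tau$. This gives

$$\frac1J\sum_{j=0}^{J-1}e_j\le\frac\tau\lambda+\tau+2\nu\kappa\lambda=2\sqrt{2\kappa\theta}+\tau.$$

Finally, $\tau\le\nu\kappa$ implies $\tau\le\sqrt{\kappa\theta}$, and $2\sqrt2+1<4$. ∎

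### A.3 Proof of Theorem 2

**Test error.** Given $f$ and $h$, the estimator has mean $\mathrm{Err}_\ell(f)-\Delta(h,\varphi_S)$ and variance at most $1/(4m)$. By Theorem 1, its mean squared error is at most $4\sqrt\theta+\theta/4\le5\sqrt\theta$.

**Bins.** To break ties, attach to each input an independent uniform variable $U$, which the learner ignores. Order inputs lexicographically by $(f(X),U)$. Equation (1) and Lemma 1 remain valid on the enlarged space. When applying Theorem 1, we regard the anchors as part of $R$.

For a fixed model, the $Q$-quantile of a point in this order is uniform on $[0,1]$. The bin masses $Q_1,\dots,Q_B$ are therefore the spacings of $B-1$ uniform points, and

$$\mathbb E\,\kappa(\varphi_s)=\mathbb E\sum_bQ_b^2=\frac2{B+1}\le\frac2B.$$

Also $B\le2\theta^{-1/5}\le2/\tau$, so the condition $\tau\le\nu\kappa$ holds.

For the final model, let $\gamma_b$ and $h_b$ be the $Q$-averages of $\eta$ and $h$ on bin $b$. Let $\hat\gamma_b$ be the empirical average of $h$, set to zero if the bin contains no fresh point. With ties, $\hat\gamma(v)$ means the average over $U$ of the value assigned to $(v,U)$. By Jensen's inequality and the triangle inequality,

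$$d_f(\hat\gamma)\le\mathbb E_Q\big|\gamma_f(f(X))-\gamma_{b(X)}\big|+\sum_bQ_b|\gamma_b-h_b|+\sum_bQ_b|h_b-\hat\gamma_b|,\tag{3}$$

where $b(X)$ is the bin of $X$. We bound the three terms in turn.

**Binning error.** Let $q$ be the quantile function of $f(X)$. Its Stieltjes measure on $(0,1)$ has mass at most one. Let $\mathrm{len}(u)$ be the length of the spacing that contains $u$.

The number $\gamma_b$ is also the average of $\gamma_f(f(X))$ on bin $b$. By Assumption 1, the first term of (3) is thus at most $L\int\mathrm{len}(u)\,dq(u)$. Each side of the spacing at $u$ has expected length at most $\int_0^1(1-t)^{B-1}dt=1/B$. The anchors are independent of $f$, so the first term has expectation at most $2L/B$.

**Surrogate error.** The second term is the $\ell_1$ norm of $\Delta(h,\varphi_S)$. By the Cauchy–Schwarz inequality and Theorem 1, its expectation is at most

$$\big(4B\sqrt{2\theta/B}\big)^{1/2}=2(2B\theta)^{1/4}.$$

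**Sampling error.** Condition on $h$ and the bins. If bin $b$ receives $m_b$ fresh points, the mean squared error of $\hat\gamma_b$ is at most $2/(m_b+1)$. For a binomial count, $\mathbb E[1/(m_b+1)]\le1/(mQ_b)$. The third term therefore has expectation at most $\sqrt{2B/m}$.

Using $\theta^{-1/5}\le B\le2\theta^{-1/5}$ and $m\ge1/\theta$, we obtain

$$\mathbb E\,d_f(\hat\gamma)\le2L\theta^{1/5}+2\sqrt2\,\theta^{1/5}+2\theta^{2/5}\le(2L+5)\theta^{1/5}.$$

The conditional mean of $\widehat{\mathrm{TCE}}$ is within $d_f(\hat\gamma)$ of $\mathrm{TCE}(f)$, and its conditional standard deviation is at most $1/(2\sqrt m)$. This gives the last bound.

The recursion has depth at most $J-1<1/\tau$, and the total number of fresh points is at most $2J+B+2m$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 3

Given a prior $\mu$, write $\bar\eta_n=\mathbb E[\eta\mid S_n]$.

**Upper bound.** Fix a learner. The family $\mathcal E$ is finite, and the risk is convex and continuous on the compact convex set of $[0,1]$-valued estimators. By the minimax theorem, it suffices to bound the Bayes risk for each $\mu$. Randomized estimators are allowed here, since averaging over their randomness does not increase the risk.

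We may assume $\nu D<1$. Fix $\theta\in(\nu D,1]$, and use the bins of Appendix A.3 with $h=\bar\eta_n$. Updating $h$ with one more labeled example gives an estimator of $\eta$ from $n+1$ examples. Its risk is at least $\Phi_{n+1}(\mu)$, because averaging over the tie-breaking variable can only reduce that risk. By Lemma 2, for all $\lambda>0$,

$$2\lambda\,\mathbb E|\Delta(\bar\eta_n,\varphi_{S_n})|^2\le D+4\nu\kappa\lambda^2.$$

Optimizing $\lambda$ gives $\mathbb E|\Delta|^2\le2\sqrt{\kappa\theta}$. This replaces Theorem 1 in Appendix A.3, and yields Bayes risk at most $8\theta^{1/5}$. Let $\theta$ decrease to $\nu D$.

**Lower bound.** Fix $\mu$ and define

$$v(S_n)=\max_{g:\mathcal X\to[-1,1]}\mathrm{Var}\big(\mathbb E_Q[g\eta]\mid S_n\big).$$

By convexity, the maximum is attained by a function $g$ with values in $\{-1,1\}$. Let the learner output $f=(1+g)/2$. This model takes only the values $0$ and $1$. It therefore satisfies Assumption 1 with $L=1$, and

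$$\mathrm{TCE}(f)=\mathbb E_Qf-\mathbb E_Q[g\eta].$$

On $[0,1]$, absolute error dominates squared error. Hence $V\ge\mathbb Ev(S_n)$.

Now condition on $S_n$. Let $p_\eta(z)$ be the probability that the next example is $z$, and let $\bar p(z)$ be its posterior mean. Let $\psi_z=\bar\eta_{n+1}-\bar\eta_n$ when that example is $z$, so that $|\psi_z|\le1$. Then

$$\begin{aligned}
\mathbb E\big[\|\bar\eta_{n+1}-\bar\eta_n\|^2\mid S_n\big]
&=\sum_z\mathbb E\Big[p_\eta(z)\,\mathbb E_Q[\psi_z(\eta-\bar\eta_n)]\,\Big|\,S_n\Big]\\
&\le\Big(\sum_z\frac{\mathbb E[p_\eta(z)^2\mid S_n]}{\bar p(z)}\Big)^{1/2}v(S_n)^{1/2},
\end{aligned}$$

where the sums run over $z$ with $\bar p(z)>0$. The sum in parentheses is at most $\sum_z\max_\eta p_\eta(z)\le K$.

The left side has expectation $\Phi_n(\mu)-\Phi_{n+1}(\mu)$. By Jensen's inequality this is at most $\sqrt{KV}$. Take the supremum over $\mu$. ∎

### B.2 Proof of Theorem 4

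Take $B=1$ for the two scalar targets, and $B=\lfloor(n\log n)^{1/5}/4\rfloor$ for the curve. Set

$$a=\Big(\frac B{n\log n}\Big)^{1/4},\qquad T=\Big\lfloor\frac1{200a^2\log n}\Big\rfloor.$$

For large $n$, we have $a\le1/30$, $4aB\le1$, and $T\ge1/(400a^2\log n)$.

**Construction.** There are $T$ disjoint layers of coordinates, and layer $j$ has $2^j+1$ coordinates. An input is a pair $(b,x)$, where $b\in[B]$ and $x$ assigns a sign to each coordinate. Let $Q$ be uniform.

For every pair $(b,j)$, independently choose a uniformly random *planted* coordinate $i^*_{b,j}$ in layer $j$. Put

$$r(b,x)=\prod_{j=1}^T\big(1+ax_{i^*_{b,j}}\big).$$

The *ideal* law of a positive is $P^0=rQ$. Under it, $b$ is uniform and the coordinates are independent given $b$. Planted coordinates have mean $a$, and the others have mean zero.

The *actual* law of a positive is $P^1=P^0(\,\cdot\mid r\le3/2)$. Under $P^0$, given $b$, the variable $\log r$ is a sum of $T$ independent terms, each with mean at most $a^2$ and range at most $3a$. Hoeffding's inequality gives

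$$P^0(r>3/2)\le\exp\Big(-\frac{2(0.39)^2}{9Ta^2}\Big)\le n^{-3}.$$

Thus $\eta=\frac12\,dP^1/dQ$ takes values in $[0,1]$ and has mean $1/2$.

By symmetry, $b$ remains uniform under $P^1$. Given $b$, unplanted coordinates have mean zero and planted coordinates have a common mean $\tilde a$. We have $|\tilde a-a|\le2n^{-3}$, so $a/2\le\tilde a\le2a$. The training samples under $P^0$ and $P^1$ are within total variation distance $n^{-2}$.

Until the last step, we work with ideal samples and the random planted coordinates. Fix $b$, and consider the first $t$ positives in that group. In layer $j$, the posterior probability $\mu_t(i)$ that $i$ is planted is proportional to

$$\Lambda_t(i)=\prod_{s\le t}(1+ax_{s,i}).$$

Call the layer *ambiguous at time $t$* if $\mu_t(i)\in[1/4,3/4]$ for some $i$, and let $p_j(t)$ be the probability of this event. Distinct layers are independent.

Let $\Lambda^*$ be the likelihood of the planted coordinate, and let $\Sigma_j$ be the sum of the other $2^j$ likelihoods. These two variables are independent, and the law of $\Lambda^*$ does not depend on $j$.

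**Step 1: each layer is ambiguous for a long time.** Let $\sigma$ be the first time that $\max_i\mu_t(i)\ge1/2$. Then $\sigma\ge1$, since each layer has at least three coordinates.

Put $\beta=(\sqrt{1+a}+\sqrt{1-a})/2$, so that $\beta^2\le1-a^2/4$. An unplanted coordinate satisfies $\mathbb E\Lambda_t(i)^{1/2}=\beta^t$, and the planted one satisfies $\mathbb E(\Lambda^*)^{-1/2}=\beta^t$. At time $t_1=\lceil6T/a^2\rceil$, subadditivity of the square root gives

$$P(\Sigma_j>\Lambda^*)\le\mathbb E\sqrt{\Sigma_j/\Lambda^*}\le2^j\beta^{2t_1}\le(2e^{-3/2})^T\le\frac12.$$

Hence $P(\sigma\le t_1)\ge1/2$.

Each process $\mu_t(i)$ is a martingale whose increments are at most $2a/(1-a)\le3a$ in absolute value. At time $\sigma$, the leading coordinate therefore has posterior probability in $[0.5,0.6]$.

Let $k=\lfloor1/(800a^2)\rfloor$. By Doob's inequality, the conditional probability that this posterior moves by $0.15$ or more during the next $k$ steps is at most $9a^2k/0.15^2\le1/2$. With probability at least $1/4$, the layer is thus ambiguous at $k+1$ times in $[1,t_0]$, where $t_0=t_1+k$. Consequently,

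$$\sum_{t=1}^{t_0}p_j(t)\ge\frac1{3200a^2},\qquad t_0\le\frac{7T}{a^2}\le\frac{0.035\,n}{B}.\tag{4}$$

**Step 2: few layers are ambiguous at once.** Fix $t$. In an ambiguous layer, the coordinate witnessing ambiguity is planted with conditional probability at least $1/4$. Therefore

$$p_j(t)\le4\,P\big(\Lambda^*/3\le\Sigma_j\le3\Lambda^*\big).$$

We show that $\sum_jP(z\le\Sigma_j\le9z)$ is bounded by a universal constant for every $z>0$.

Let $g_j=P(\Sigma_j\ge z)$. The variable $\Sigma_{j+1}$ is distributed as the sum of two independent copies of $\Sigma_j$, so $g_{j+1}\ge2g_j-g_j^2$. Thus $g_j$ is nondecreasing and grows by a factor of at least $3/2$ while it is at most $1/2$. The indices with $g_j\le1/2$ contribute at most $3/2$ in total.

If $j_0$ is the first index with $g_{j_0}>1/2$, splitting into $2^l$ independent blocks gives

$$P(\Sigma_{j_0+l}\le9z)\le P\big(\mathrm{Bin}(2^l,1/2)\le9\big).$$

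The right side is summable over $l\ge0$. Conditioning on $\Lambda^*$, we conclude that $\sum_jp_j(t)\le C_1$ for a universal constant $C_1$.

By independence of the layers, some layer is ambiguous at time $t$ with probability at least

$$1-e^{-\sum_jp_j(t)}\ge\frac{\sum_jp_j(t)}{1+C_1}.\tag{5}$$

**Step 3: averaging over the sample size.** Let $N_b$ be the number of training positives in group $b$. It is independent of the sequence of sign vectors in that group. For $1\le t\le t_0$,

$$P(N_b=t)=\frac1n\sum_{l=1}^nP\big(\mathrm{Bin}(l,1/B)=t\big)=\frac Bn\,P\big(\mathrm{Bin}(n+1,1/B)\ge t+1\big)\ge\frac B{2n}.$$

The second equality sums over the trial at which success number $t+1$ occurs. The inequality follows from (4) and Chebyshev's inequality for large $n$.

By (4) and (5), group $b$ has an ambiguous layer at time $N_b$ with probability at least

$$\frac B{2n}\cdot\frac T{3200a^2(1+C_1)}\ge c_1,\tag{6}$$

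where $c_1>0$ is universal. Here we used $T/a^2\ge n/(400B)$.

**Step 4: the learner.** In each group $b$, the learner computes the ideal posteriors. It selects a coordinate $\hat\imath_b$ with posterior probability in $[1/4,3/4]$ if one exists, and a fixed coordinate otherwise. It outputs

$$f(b,x)=\frac{4b-2+x_{\hat\imath_b}}{4B}.$$

Let $I_b$ indicate that $\hat\imath_b$ is planted in group $b$. Under the actual $\eta$,

$$\gamma_f\Big(\frac{4b-2\pm1}{4B}\Big)=\frac{1\pm\tilde aI_b}2.$$

The scores are spaced $1/(2B)$ apart, and each has $Q$-mass $1/(2B)$. Linear interpolation of the curve has Lipschitz constant at most $2B\tilde a\le1$, so Assumption 1 holds.

In an ambiguous group, $I_b$ takes each of its two values with conditional probability at least $1/4$ given the ideal sample. Any estimate of either curve value then has conditional expected error at least $\tilde a/8$. By (6), $\mathbb E\,d_f(\hat\gamma)\ge c_1\tilde a/8$.

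When $B=1$, the TCE is $1/4-\tilde aI_1/2$, and the zero-one error at threshold $1/2$ is $1/2-\tilde aI_1/2$. The same lower bound therefore holds for both scalar targets.

We may assume that all estimates lie in $[0,1]$. Replacing ideal samples by actual samples then changes each expected error by at most $n^{-2}$. The resulting bound $c_1a/16-n^{-2}$ holds on average over the planted coordinates, and hence for some choice of them. Substituting the two values of $B$ completes the proof. ∎

### B.3 Proof of Theorem 5

We use the following observation. Let $\omega$ be a uniformly random nonzero vector in $\mathbb F_2^{k+2}$, and draw $k$ uniform points from the hyperplane $\omega^\perp$. They are linearly independent with probability $\prod_{i=2}^{k+1}(1-2^{-i})\ge1/2$. On that event, the posterior of $\omega$ is uniform on the three nonzero vectors orthogonal to all the points.

**(a)** Let $Q$ be uniform on $\mathbb F_2^{n+2}$.

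For case-control data, take $Y=\mathbb 1_{\omega\cdot X=0}$. The learner selects a nonzero $\hat\omega$ orthogonal to all the positives and outputs $f(x)=\mathbb 1_{\hat\omega\cdot x=0}$. Its TCE is zero if $\hat\omega=\omega$ and $1/2$ otherwise. By the observation, the Bayes absolute error is at least $\frac12\cdot\frac13\cdot\frac12=\frac1{12}$.

For supervised data, take $Y=\omega\cdot X$, with $\omega$ uniform on all of $\mathbb F_2^{n+2}$. With probability at least $3/4$, the $n$ inputs are linearly independent and the posterior is uniform on four vectors. The learner selects a nonzero consistent $\hat\omega$ and outputs $f(x)=\hat\omega\cdot x$. Its TCE is again zero if $\hat\omega=\omega$ and $1/2$ otherwise. The Bayes error is at least $\frac34\cdot\frac14\cdot\frac12>\frac1{12}$.

Both models take values in $\{0,1\}$, so Assumption 1 holds with $L=1$.

**(b)** Let $M$ bound the total number of inputs given to the learner. Take $\eta\equiv1/2$, so that every observed input has law $Q$ and the labels carry no information. Let $X=(X^{(1)},\dots,X^{(M)})$ have independent blocks, where $X^{(k)}$ is uniform on $\omega_k^\perp\subset\mathbb F_2^{k+2}$. The vectors $\omega_k$ are independent, nonzero and uniform.

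Given $k$ inputs in total, the learner selects a nonzero $\hat\omega$ orthogonal to their $k$-th blocks. It outputs

$$f(x)=\tfrac12\,\mathbb 1_{\hat\omega\cdot x^{(k)}=0}.$$

The calibration curve is constant. The TCE is zero if $\hat\omega=\omega_k$ and $1/4$ otherwise. By the observation, the Bayes absolute error is at least $\frac12\cdot\frac13\cdot\frac14=\frac1{24}$ for every $k\le M$, under the same prior. Averaging over $k$ completes the proof. ∎
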